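\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\bf On the excursion area of smooth short-range Gaussian fields:\\ a sharp coupling at all levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a stationary Gaussian field on $\R^d$, $d\ge2$, whose correlation function $\rho$ is $\mathcal C^2$, is $O(\|x\|^{-\alpha})$ for some $\alpha>d$, and satisfies $\int\rho^3>0$ (which is automatic under isotropy). We view the volume of the excursion set in a large rectangle $T$ as a function of the level, and couple it with a Gaussian process having the same mean and covariance. The supremum of the error over all levels is bounded in $L^2$, independently of $T$. After normalization this gives the rate $|T|^{-1/2}$, with no logarithm, in the Wasserstein distance of the uniform norm, and no Gaussian process achieves a better order. For fields perturbed by an independent, spatially constant variable, we deduce a functional form of the non-Gaussian limit theorem of Di Bernardino, Estrade and Rossi. Under their assumptions, their rate $(\log|T|)^{-1/12}$ becomes a negative power of $|T|$, namely $|T|^{-1/2}$ when $\alpha>3$.
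\end{abstract}

\section{Introduction}

The area of the region where a random field exceeds a level $u$ is one of the simplest summaries of an image. In cosmology and in medical imaging it is usually computed for many levels, and the resulting curve is compared with the one predicted by a Gaussian model. For a single level, central limit theorems on growing domains can be found in \citet{IL} and \citet{BST}. Weak convergence of the whole curve was proved for associated fields by \citet{MS}; see \citet{Spo} for a survey.

Rates are harder to obtain, because the indicator function is not smooth. For a Gaussian field observed in a cube $T$, \citet{Pham} found the rate $(\log|T|)^{-1/4}$ in Wasserstein distance at a fixed level. \citet{DER} studied the planar model $f=g+\epsilon X$, where $g$ is a smooth isotropic Gaussian field with covariance $O(\|x\|^{-\alpha})$, $\alpha>2$, and $X$ is an independent random variable. Their Theorem 3.1 compares the conditionally centered, normalized excursion area $Z^\epsilon_T(u)$ with a Gaussian mixture $\Theta_\epsilon(u)$. It states that, with a constant free of $\epsilon$ and $u$,
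\begin{equation}\label{old}
d_W\big(Z_T^\epsilon(u),\Theta_\epsilon(u)\big)=O\big((\log|T|)^{-1/12}\big).
\end{equation}

Faster rates are known for related real-valued statistics. \citet{NPY} reach the order $n^{-1/2}$ for functions of Gaussian sequences, under a Sobolev condition that excludes indicators. \citet{CLSX}, improving on bounds of McAuley, reach $|T|^{-1/2}$ in Kolmogorov distance for the volume of the unbounded excursion component at a fixed level. Their fields are smooth moving averages with decay exponent larger than $6d$. Their result rests on a general bound for sums of local functionals, so we do not regard the order $|T|^{-1/2}$ at \emph{one} level, under fast decay, as new.

All these bounds concern one level at a time. Here we ask how well a single Gaussian process can approximate the excursion area at all levels simultaneously. This is a natural question for the perturbed model, where $X$ acts by a random shift of the level. We know of no earlier rate for it. Its classical counterpart is the theorem of \citet{KMT}: the counting function of $n$ independent uniform variables can be coupled with a Gaussian process with uniform error of order $\log n$, and this order is optimal. For dependent sequences, approximations by a Kiefer process with polynomially growing error are given in \citet{DMR}.

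\medskip
{\it Main contributions.} Let $d\ge2$, and let $g$ be a centered stationary Gaussian field with unit variance. Assume that its covariance $\rho$ is $\mathcal C^2$, is $O(\|x\|^{-\alpha})$ with $\alpha>d$, and satisfies $\int\rho^3>0$. Up to scaling, this covers every field considered in \citet{DER}. Let $\Psi$ be the standard Gaussian tail. Theorem \ref{main} shows that, for every rectangle $T$ with long enough sides, there is a centered Gaussian process $G_T$ such that
\[
\E\Big[\sup_{u\in\R}\Big|\,|\{x\in T:g(x)\ge u\}|-|T|\Psi(u)-|T|^{1/2}G_T(u)\Big|^2\Big]\le C,
\]
where $C$ depends only on the field. Thus, unlike in the independent case, the error does not grow with the amount of data. By Theorem \ref{lower}, no choice of Gaussian process makes it tend to zero.

The process $G_T$ has the exact covariance of the normalized excursion volume in $T$. Passing to the limiting covariance adds a boundary error, which is computed in Corollary \ref{cor}. In the setting of \eqref{old}, the right-hand side becomes $O(|T|^{-1/2})$ if $\alpha>3$, $O(|T|^{-1/2}\log|T|)$ if $\alpha=3$, and $O(|T|^{-(\alpha-2)/2})$ if $2<\alpha<3$. When $\int\rho>0$, the same rates hold for the whole process in the uniform norm.

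We bound a transport distance by integrating a velocity along an Ornstein--Uhlenbeck interpolation. This idea comes from \citet{OV}, and was combined with Stein kernels by \citet{LNP}. See \citet{BC} for Malliavin--Stein bounds in Hilbert spaces with smooth test functions. Three ingredients are specific to our problem. Each Wiener chaos is interpolated at its own speed. The error term, which involves two levels, is split so that mass is moved mainly at the more extreme one. Finally, the error term is controlled by a weighted regularity estimate for a two-point occupation measure (Proposition \ref{app}), in the spirit of the Fourier approach of \citet{Ber} to local times.

\medskip
{\it Outline of the paper.} Section \ref{sec2} introduces the model and the approximating processes. The coupling is constructed in Section \ref{sec31}, the limit theorem is deduced in Section \ref{sec32}, and the lower bounds are proved in Section \ref{sec33}. Appendix \ref{appA} contains the regularity estimate.

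\section{The excursion area as a process indexed by the level}\label{sec2}

\subsection{Definitions and first properties}

\textbf{Notations.} We write $|\cdot|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm, and set
\[
[x]=\min(1,\|x\|),\qquad \langle x\rangle=(1+\|x\|^2)^{1/2}.
\]
Throughout, $T\subset\R^d$ is a bounded rectangle parallel to the axes, and $N$ is its shortest side. We keep the word area in every dimension. The positive constants $c$, $C$ and $N_0\ge2$ depend only on $d$, $\alpha$ and $\rho$, and may change from line to line.

The standard Gaussian density is $\phi$, and $h_q=H_q/\sqrt{q!}$ are the orthonormal Hermite polynomials of $L^2(\phi)$. With $\hat z(k)=\int e^{iku}z(u)\,du$, the Sobolev space $\HH^s$ on $\R$ has squared norm $(2\pi)^{-1}\int\langle k\rangle^{2s}|\hat z(k)|^2dk$. For $s>1/2$ it embeds continuously in the space $\mathcal C_0(\R)$ of continuous functions vanishing at infinity. For random elements $Z,Z'$ of $\mathcal C_0(\R)$, let
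\[
\W_p(Z,Z')=\inf\big(\E\|Z-Z'\|_\infty^p\big)^{1/p},\qquad p=1,2,
\]
the infimum being over all couplings. The analogue of $\W_1$ for real variables is $d_W$.

\begin{Definition}[Gaussian field]\label{defg}
Let $d\ge2$. The field $g$ is a continuous, centered, stationary Gaussian field on $\R^d$ with unit variance. Its covariance $\rho$ is of class $\mathcal C^2$ and satisfies
\[
|\rho(x)|\le C\langle x\rangle^{-\alpha}\ \text{ for some }\alpha>d,\qquad \int_{\R^d}\rho(x)^3\,dx>0 .
\]
\end{Definition}

Unit variance is only a normalization of the level. Since $\rho$ is integrable, $\rho(x)=\int e^{i\omega\cdot x}S(\omega)\,d\omega$ with $S$ continuous, even and nonnegative, and $\int\rho^q=(2\pi)^dS^{*q}(0)$.

\begin{Remark}
The condition $\int\rho^3>0$ means that $\{S>0\}$ contains three vectors with sum zero. It holds if $\int\rho>0$, because then $S(0)>0$. It also holds if $g$ is isotropic, because then $S>0$ on a sphere centered at the origin.
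\end{Remark}

\begin{Definition}[Perturbed field and excursion processes]\label{deff}
Let $X$ be any real random variable independent of $g$, let $\epsilon\ge0$, and let $f=g+\epsilon X$. For $u\in\R$, set
\begin{align*}
Z_T(u)&=|T|^{-1/2}\big(|\{x\in T:g(x)\ge u\}|-|T|\Psi(u)\big),\\
Z^\epsilon_T(u)&=|T|^{-1/2}\big(|\{x\in T:f(x)\ge u\}|-|T|\Psi(u-\epsilon X)\big)=Z_T(u-\epsilon X).
\end{align*}
\end{Definition}

These definitions are in force in the rest of the paper. The next lemma provides the non-degeneracy that we need.

\begin{Lemma}\label{turan}
For $x_1,\dots,x_4\in\R^d$ and $k_1,\dots,k_4\in\R$, let $\Pi(\omega)=\sum_jk_je^{i\omega\cdot x_j}$. Then
\[
\sup_{\|\omega\|\le1}|\Pi(\omega)|^2\le C\Var\Big(\sum_jk_jg(x_j)\Big).
\]
In particular,
\begin{equation}\label{gap}
1-|\rho(x)|\ge c[x]^2,\qquad x\in\R^d.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{turan}]
We use the Tur\'an--Nazarov inequality \citep{Naz}. If $p$ is a linear combination of $n$ functions $r\mapsto e^{i\lambda r}$ with $\lambda$ real, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|p|\le(A|I|/|E|)^{n-1}\sup_E|p|$, where $A$ is an absolute constant.

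The variance in the statement is $V=\int|\Pi|^2S$, and $S\ge c$ on some ball $B$. By Markov's inequality, $|\Pi|^2\le CV$ on a set $B'\subset B$ of measure at least $|B|/2$. Let $\|\omega\|\le1$. Integrating in polar coordinates around $\omega$, we find a segment of length $C$ issued from $\omega$ that meets $B'$ in a set of length at least $c$. The Tur\'an--Nazarov inequality on this segment gives $|\Pi(\omega)|^2\le CV$. To get \eqref{gap}, apply the result to $g(x)\pm g(0)$.
\end{proof}

\subsection{Chaos expansion and approximating processes}

For $\varphi\in L^2(\phi)$ and $q\ge1$, put
\[
F(\varphi)=|T|^{-1/2}\int_T\big(\varphi(g(x))-\E\varphi(g(0))\big)\,dx,\qquad e_q=q^{-1/2}h_{q-1}\phi .
\]
The Hermite expansion of the indicator gives $Z_T(u)=\sum_{q\ge1}F(h_q)e_q(u)$ in $L^2(\Omega)$. The variables $F(h_q)$ are uncorrelated. Their variances and limiting variances are
\[
\sigma_{q,T}^2=\int\rho(x)^q\,\frac{|T\cap(T+x)|}{|T|}\,dx,\qquad \sigma_q^2=\int\rho(x)^q\,dx .
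\]
Boundary effects will be measured by
\begin{equation}\label{delta}
\delta_N=\begin{cases}N^{-1}&\text{if }\alpha>d+1,\\ N^{-1}\log N&\text{if }\alpha=d+1,\\ N^{d-\alpha}&\text{if }d<\alpha<d+1.\end{cases}
\end{equation}

\begin{Lemma}\label{var}
For $N\ge N_0$ we have $\sigma_{1,T}>0$ and $|\sigma_{1,T}^2-\sigma_1^2|\le C\delta_N$. Moreover, for all $q\ge2$,
\[
cq^{-d/2}\le\sigma_q^2,\ \sigma_{q,T}^2\le Cq^{-d/2},\qquad|\sigma_{q,T}^2-\sigma_q^2|\le C\sigma_q^2/N .
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{var}]
We have $|T|\sigma_{1,T}^2=\int|\hat{\mathbf 1}_T|^2S>0$ and
\begin{equation}\label{bdry}
0\le1-|T\cap(T+x)|/|T|\le C\min(1,\|x\|/N).
\end{equation}
This settles $q=1$. For $q\ge2$, \eqref{gap} and the integrability of $\rho^2\langle x\rangle$ give $\int|\rho|^q\langle x\rangle\,dx\le Cq^{-d/2}$.

Since $\rho(x)\ge1-C\|x\|^2$, a small fixed ball contributes at least $cq^{-d/2}$ to $\sigma_q^2$. Its complement contributes $O(e^{-cq})$. Hence $\sigma_q^2\ge cq^{-d/2}$ for large $q$. This extends to all $q\ge2$ because each $\sigma_q$ is positive. Indeed $\sigma_2,\sigma_3>0$, and $S^{*(q+2)}(0)=\int S^{*q}S^{*2}$ is positive whenever $S^{*q}(0)$ is. The remaining bounds now follow from \eqref{bdry}.
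\end{proof}

Let $(\xi_q)_{q\ge1}$ be independent standard Gaussian variables, independent of $(g,X)$. Define
\begin{equation}\label{defG}
G_T=\sum_{q\ge1}\sigma_{q,T}\xi_qe_q,\quad G=\sum_{q\ge1}\sigma_q\xi_qe_q,\quad \Theta_{\epsilon,T}(u)=G_T(u-\epsilon X),\quad\Theta_\epsilon(u)=G(u-\epsilon X).
\end{equation}
The process $G_T$ has the same covariance as $Z_T$. Given $X$, the variable $\Theta_\epsilon(u)$ is centered Gaussian with variance $v(u-\epsilon X)$, where $v=\sum_q\sigma_q^2e_q^2$. It is therefore the variable appearing in \eqref{old}.

\begin{Lemma}\label{reg}
For $N\ge N_0$, the series in \eqref{defG} converge in $L^2(\Omega;\HH^1)$, and $Z_T\in L^2(\Omega;\HH^1)$. The paths of $Z_T$ are almost surely continuous.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{reg}]
Since $\hat e_q(k)=(ik)^{q-1}e^{-k^2/2}/\sqrt{q!}$, we have $\|e_q\|_{\HH^1}^2\le Cq^{-1/2}$. With Lemma \ref{var} this proves the first claim.

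The covariance of $e^{ikg(x)}$ and $e^{ikg(0)}$ is $e^{-k^2}(e^{k^2\rho(x)}-1)$. By \eqref{gap}, its modulus is at most $\min(1,k^2|\rho(x)|)e^{-ck^2[x]^2}$. Young's inequality then gives, for $\kappa\in L^2(T)$,
\begin{equation}\label{fourier}
\E\Big|\int_T\kappa(x)\big(e^{ikg(x)}-e^{-k^2/2}\big)dx\Big|^2\le C\|\kappa\|_{L^2}^2\min(k^2,|k|^{-d}).
\end{equation}
For $\kappa=|T|^{-1/2}$ the integral equals $ik\hat Z_T(k)$, so $\E\|Z_T\|_{\HH^1}^2\le C$. Thus $Z_T$ agrees almost everywhere with a continuous function. Being left-continuous, it agrees with it everywhere.
\end{proof}

\section{Gaussian coupling and asymptotics for the excursion area}

We use a few standard facts from Gaussian analysis, for which we refer to \citet{NP}. Let $P_t$ be the Ornstein--Uhlenbeck semigroup on $\R$, so that $P_th_q=e^{-qt}h_q$ and $(P_t\varphi)'=e^{-t}P_t\varphi'$. Let $D$ be the Malliavin derivative associated with $g$, and let $L$ be the operator equal to $-q$ on the $q$th chaos. On their domains one has $\E[U\,LF]=-\E\langle DU,DF\rangle$ and the Poincar\'e inequality $\Var U\le\E\|DU\|^2$.

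The chain rule gives
\begin{equation}\label{mu}
\langle DF(\varphi_1),DF(\varphi_2)\rangle=\mu(\varphi_1'\otimes\varphi_2'),\qquad\text{where}\quad\mu=\frac1{|T|}\int_{T^2}\rho(x-y)\,\delta_{(g(x),g(y))}\,dx\,dy .
\end{equation}
The random signed measure $\bar\mu=\mu-\E\mu$ on $\R^2$ is symmetric and has total mass zero. We split it by means of
\[
\chi(u_1,u_2)=\frac{\sqrt{\phi(u_2)}}{\sqrt{\phi(u_1)}+\sqrt{\phi(u_2)}},\qquad\text{which satisfies}\quad\chi(u_1,u_2)+\chi(u_2,u_1)=1 .
\]
Define random signed measures on $\R$ by their action on bounded functions $a$:
\[
m_1(a)=2\bar\mu(a\otimes1),\qquad m_q(a)=2\bar\mu\big(\chi\cdot(a\otimes h_{q-1})\big),\quad q\ge2 .
\]
The first chaos is treated separately because $\sigma_1$ may vanish. From now on we fix
\begin{equation}\label{param}
0<\eta<\tfrac18\ \text{ with }\ \alpha(1-2\eta)>d,\qquad s_1=\tfrac14,\qquad s_2=\tfrac d2-\tfrac34+\eta,\qquad\beta=\tfrac{1+\eta}2 .
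\end{equation}

\begin{Lemma}\label{key}
We have $m_1(1)=0$ and
\[
\sigma_{1,T}^{-2}\,\E\|m_1\|_{\HH^{s_1}}^2+\sum_{q\ge2}q^{s_2}\,\E\big[\|m_q\|_{\HH^{s_1}}^2+m_q(1)^2\big]\le\frac C{|T|}.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{key}]
The first identity holds because $\bar\mu$ has mass zero. The Fourier transform of $m_1$ is $2/|T|$ times the integral in \eqref{fourier} with $\kappa=\rho*\mathbf 1_T$. Since $0\le\hat\rho\le\|\rho\|_{L^1}$, Plancherel's formula gives $\|\kappa\|_{L^2}^2\le\|\rho\|_{L^1}|T|\sigma_{1,T}^2$. As $2s_1<d-1$, the bound on $m_1$ follows from \eqref{fourier}.

For the other terms, consider the Hermite functions $\psi_p=h_p\sqrt\phi$, which form an orthonormal basis of $L^2(\R)$. For $r_1,r_2\ge0$, let $\mathcal S^{r_1,r_2}\subset L^2(\R^2)$ be the space with squared norm
\begin{equation}\label{norm}
\|\nu\|_{r_1,r_2}^2=\sum_{p,q\ge0}(1+p)^{r_1}(1+q)^{r_2}\,|\nu(\psi_p\otimes\psi_q)|^2,
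\end{equation}
where measures are identified with their densities. Let $\mathcal S^{r}$ be its analogue in one variable. Recall that $u/2\mp\partial_u$ are the raising and lowering operators of $(\psi_p)$. Hence, for integer indices, $\|\nu\|_{r_1,r_2}$ is equivalent to the sum of the $L^2$ norms of $u_1^{i}\partial_1^{j}u_2^{i'}\partial_2^{j'}\nu$ over $i+j\le r_1$ and $i'+j'\le r_2$.

The function $w(u_1,u_2)=1/\cosh((u_1^2-u_2^2)/8)$ satisfies
\[
|\partial_1^i\partial_2^jw|\le C_{ij}\langle u_1\rangle^i\langle u_2\rangle^jw,\qquad\sup_{u_2}\int w^2\,du_1<\infty,
\]
the latter because $|u_1^2-u_2^2|\ge(|u_1|-|u_2|)^2$. By the Leibniz rule and the Cauchy--Schwarz inequality, the following maps are bounded for integer indices:
\begin{itemize}
\item $\nu\mapsto w\nu$, from $\mathcal S^{r_1,r_2}$ to itself;
\item $\nu\mapsto\int w\nu\,du_1$, from $\mathcal S^{0,r_2}$ to $\mathcal S^{r_2}$;
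\item the inclusion of $\mathcal S^{r_1}$ in $\HH^{r_1}$.
\end{itemize}
All these spaces are isometric to weighted $L^2$ spaces. By interpolation in one index at a time, the maps are bounded for all real $r_1,r_2\ge0$.

Now take $\nu=(\phi\otimes\phi)^{-1/4}\bar\mu$. Proposition \ref{app} states that $\E\|\nu\|_{s_1,s_2}^2\le C/|T|$. We have the identity
\[
2\chi(u_1,u_2)h_{q-1}(u_2)=w(u_1,u_2)\,\psi_{q-1}(u_2)\,\big(\phi(u_1)\phi(u_2)\big)^{-1/4}.
\]
So, for $q\ge2$, the measure $m_q$ has density $\int(w\nu)(\cdot,u_2)\psi_{q-1}(u_2)\,du_2$. The first and third maps give $\sum_{q\ge2}q^{s_2}\|m_q\|_{\HH^{s_1}}^2\le C\|\nu\|_{s_1,s_2}^2$. The second gives the same bound for $\sum_{q\ge2}q^{s_2}m_q(1)^2$.
\end{proof}

\subsection{Coupling at all levels for a fixed domain}\label{sec31}

\begin{Theorem}[Uniform coupling for $Z^\epsilon_T$]\label{main}
Let $g$ and $X$ be as in Definitions \ref{defg} and \ref{deff}, and let $T$ be a rectangle with shortest side $N\ge N_0$. On an extension of the probability space there is a copy of $G_T$, independent of $X$, such that $\Theta_{\epsilon,T}=G_T(\cdot-\epsilon X)$ satisfies
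\begin{equation}\label{eqmain}
\E\Big[\sup_{\epsilon\ge0}\,\sup_{u\in\R}\big|Z_T^\epsilon(u)-\Theta_{\epsilon,T}(u)\big|^2\Big]\le\frac C{|T|}.
\end{equation}
In particular $\W_2(Z_T^\epsilon,\Theta_{\epsilon,T})\le C|T|^{-1/2}$. The constants do not depend on $T$, on $\epsilon$ or on the law of $X$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We couple $Z_T$ and $G_T$ in $\HH^\beta$. Choose an orthonormal basis $(\theta_i)$ of the dual space $\HH^{-\beta}$ made of real Schwartz functions. Then
\begin{equation}\label{pars}
\|z\|_{\HH^\beta}^2=\sum_i\Big(\int\theta_iz\Big)^2 .
\end{equation}
Let $\varphi_i$ be a primitive of $\theta_i$. Its Hermite coefficients are $c_{iq}=\int\theta_ie_q$, $q\ge1$, and $\int\theta_iZ_T=F(\varphi_i)$.

\smallskip
\emph{Step 1: interpolation.} Fix $n$, and define $Y_t\in\R^n$ for $t\in[0,\infty]$ by
\[
Y_t^i=\sum_{q\ge1}c_{iq}\Big(e^{-qt}F(h_q)+\sqrt{1-e^{-2qt}}\,\sigma_{q,T}\,\xi_q\Big),\qquad i\le n .
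\]
Then $Y_0^i=\int\theta_iZ_T$ and $Y_\infty^i=\int\theta_iG_T$. As a curve in $L^2(\Omega)$, $Y$ is continuous on $[0,\infty]$ and $\mathcal C^1$ on $(0,\infty)$. Let $\Phi\in\mathcal C_c^\infty(\R^n)$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E[\xi_q\,\partial_i\Phi(Y_t)\mid g]=\sigma_{q,T}\sqrt{1-e^{-2qt}}\sum_jc_{jq}\E[\partial_{ij}\Phi(Y_t)\mid g].
\end{equation}
Put $\Gamma_{ij}=\langle DF(P_t\varphi_i),DF(P_t\varphi_j)\rangle$, which equals $e^{-2t}\mu(P_t\theta_i\otimes P_t\theta_j)$ by \eqref{mu}.

The part of $Y^i_t$ that depends on $g$ is $F(P_t\varphi_i)$, whose time derivative is $LF(P_t\varphi_i)$. These parts contribute $-\sum_{i,j}\E[\partial_{ij}\Phi(Y_t)\Gamma_{ij}]$ to the derivative of $\E\Phi(Y_t)$. By \eqref{ibp}, the remaining parts contribute
\[
\sum_{i,j}\E[\partial_{ij}\Phi(Y_t)]\sum_qqe^{-2qt}\sigma_{q,T}^2c_{iq}c_{jq}=\sum_{i,j}\E[\partial_{ij}\Phi(Y_t)]\,\E\Gamma_{ij}.
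\]
Therefore
\begin{equation}\label{der}
\frac d{dt}\E\Phi(Y_t)=-e^{-2t}\sum_{i,j}\E\big[\partial_{ij}\Phi(Y_t)\,\bar\mu(P_t\theta_i\otimes P_t\theta_j)\big].
\end{equation}

\emph{Step 2: choice of a velocity.} Consider the bounded functions
\[
a_i=P_t\theta_i-c_{i1}=\sum_{q\ge2}\sqrt q\,e^{-(q-1)t}c_{iq}h_{q-1},
\]
and the matrix
\[
M_{ij}=2c_{j1}\bar\mu(a_i\otimes1)+2\bar\mu\big(\chi\cdot(a_i\otimes a_j)\big)=\sum_{q\ge1}\sqrt q\,e^{-(q-1)t}c_{jq}\,m_q(a_i).
\]
The last series converges in $L^2(\Omega)$, because $\|\bar\mu(\chi\cdot(a\otimes b))\|_{L^2(\Omega)}\le C\|a\|_\infty\|b\|_{L^2(\phi)}$. Since $\bar\mu$ is symmetric with mass zero,
\[
\tfrac12(M_{ij}+M_{ji})=\bar\mu(P_t\theta_i\otimes P_t\theta_j).
\]
The Hessian of $\Phi$ is symmetric, so we may put $M_{ij}$ in place of $\bar\mu(P_t\theta_i\otimes P_t\theta_j)$ in \eqref{der}. Applying \eqref{ibp} to each term of the series, we obtain
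\begin{equation}\label{cont}
\frac d{dt}\E\Phi(Y_t)=\E[\nabla\Phi(Y_t)\cdot V_t],\qquad V_t^i=-e^{-t}\sum_{q\ge1}\frac{\sqrt q\;\xi_q\,m_q(a_i)}{\sigma_{q,T}\sqrt{e^{2qt}-1}} .
\end{equation}
The terms of this series are orthogonal, and the next step shows that it converges in $L^2(\Omega)$.

\smallskip
\emph{Step 3: size of the velocity.} For a finite signed measure $m$, define $P_t^*m$ by $(P_t^*m)(\theta)=m(P_t\theta)$. Its Fourier transform is $e^{-(1-e^{-2t})k^2/2}\hat m(e^{-t}k)$. Writing $y=(e^{2t}-1)k^2$, we get
\begin{equation}\label{smooth}
\|P_t^*m\|_{\HH^\beta}^2=\frac{e^t}{2\pi}\int(1+k^2+y)^\beta e^{-y}|\hat m(k)|^2dk\le Ce^t(1+t^{-1})^{\beta-s_1}\|m\|_{\HH^{s_1}}^2 .
\end{equation}
Here we used $1+k^2+y\le(1+k^2)(1+y)$ and $1+k^2\le(1+t^{-1})(1+y)$.

Since $c_{i1}=\int\theta_i\phi$, we have $m_q(a_i)=\int\theta_i\,(P_t^*m_q-m_q(1)\phi)$. By \eqref{pars} and \eqref{smooth},
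\[
\E\|V_t\|^2\le Ce^{-t}(1+t^{-1})^{\frac14+\frac\eta2}\sum_{q\ge1}\frac{q}{\sigma_{q,T}^2(e^{2qt}-1)}\E\big[\|m_q\|_{\HH^{s_1}}^2+m_q(1)^2\big].
\]
Now $e^{2qt}-1\ge c(qt)^{7/4-\eta}$. For $q\ge2$, Lemma \ref{var} shows that the fraction is at most $Cq^{s_2}t^{-7/4+\eta}$. For $q=1$ it is at most $C\sigma_{1,T}^{-2}t^{-7/4+\eta}$. Lemma \ref{key} yields
\begin{equation}\label{speed}
\big(\E\|V_t\|^2\big)^{1/2}\le C|T|^{-1/2}e^{-t/2}(1+t^{-1})^{1-\eta/4}.
\end{equation}
This bound is integrable on $(0,\infty)$ and does not depend on $n$.

\smallskip
\emph{Step 4: conclusion.} Let $W_2$ denote the quadratic Wasserstein distance on $\R^n$. We use the following part of Theorem 8.3.1 in \citet{AGS}. Suppose that a weakly continuous curve $(\pi_t)$ of laws with finite second moments solves $\partial_t\pi_t+\operatorname{div}(\mathsf v_t\pi_t)=0$ in the sense of distributions, for a Borel vector field such that $\|\mathsf v_t\|_{L^2(\pi_t)}$ is integrable in $t$. Then
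\[
W_2(\pi_{t_0},\pi_{t_1})\le\int_{t_0}^{t_1}\|\mathsf v_t\|_{L^2(\pi_t)}\,dt .
\]
By \eqref{cont}, this applies to the laws of $Y_t$ with $\mathsf v_t(y)=\E[V_t\mid Y_t=y]$. Letting $t_0\to0$ and $t_1\to\infty$, and using Jensen's inequality and \eqref{speed}, we find $W_2(Y_0,Y_\infty)\le C|T|^{-1/2}$.

By Lemma \ref{reg} and \eqref{pars}, the contribution of the coordinates $i>n$ to $Z_T$ and to $G_T$ tends to zero in $L^2(\Omega;\HH^\beta)$ as $n\to\infty$. So the laws of $Z_T$ and $G_T$ are within quadratic Wasserstein distance $C|T|^{-1/2}$ in $\HH^\beta$, and they admit a coupling with
\[
\E\|Z_T-G_T\|_{\HH^\beta}^2\le C/|T| .
\]
Sample $G_T$ from its conditional law given $Z_T$ under this coupling, using a uniform variable independent of $(g,X)$. Then $G_T$ is independent of $X$. The double supremum in \eqref{eqmain} equals $\|Z_T-G_T\|_\infty^2$, and $\beta>1/2$, so the Sobolev embedding ends the proof.
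\end{proof}

\begin{Remark}[Levels that depend on the data]
The independence of $X$ and $g$ serves only to make $G_T$ independent of $X$. Inequality \eqref{eqmain} remains true when $X$ depends on $g$ in any way, for instance when the image is recentered at its empirical mean.
\end{Remark}

\subsection{Asymptotics for arbitrary $\epsilon$ and growing domain}\label{sec32}

We now replace $\Theta_{\epsilon,T}$ by the limit $\Theta_\epsilon$. Note that $|T|^{-1/2}\le N^{-1}\le C\delta_N$, with $\delta_N$ as in \eqref{delta}.

\begin{Corollary}[Rate of convergence to $\Theta_\epsilon$]\label{cor}
Under the assumptions of Theorem \ref{main}, the following bounds hold for all $\epsilon\ge0$.
\begin{itemize}
\item[(i)] $\W_2(Z_T^\epsilon,\Theta_\epsilon)\le C\delta_N$ if $\int\rho>0$, and $\W_2(Z_T^\epsilon,\Theta_\epsilon)\le C\delta_N^{1/2}$ if $\int\rho=0$.
\item[(ii)] In both cases, $d_W(Z_T^\epsilon(u),\Theta_\epsilon(u))\le C\delta_N$ for all $u\in\R$.
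\end{itemize}
\end{Corollary}

For dilations of a fixed planar rectangle, $N$ is proportional to $|T|^{1/2}$. Part (ii) then gives the improvement of \eqref{old} announced in the introduction.

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{main} it suffices to compare $\Theta_{\epsilon,T}$ with $\Theta_\epsilon$. Lemma \ref{var} gives $|\sigma_{q,T}-\sigma_q|\le C\sigma_q/N$ for $q\ge2$. With the coupling \eqref{defG},
\[
\E\|G_T-G\|_\infty^2\le C\sum_q(\sigma_{q,T}-\sigma_q)^2\|e_q\|_{\HH^1}^2\le C(\sigma_{1,T}-\sigma_1)^2+CN^{-2}.
\]
The difference $|\sigma_{1,T}-\sigma_1|$ is at most $C\delta_N$ if $\sigma_1>0$, and at most $C\delta_N^{1/2}$ otherwise. This proves (i).

Let $v_T=\sum_q\sigma_{q,T}^2e_q^2$. Since $u^2+(u^2-1)^2\ge3/4$, we have $e_1^2\le C(e_2^2+e_3^2)\le Cv$. Lemma \ref{var} then gives $|v_T-v|\le C\delta_Nv$. As $v$ is bounded, $|\sqrt{v_T}-\sqrt v|\le C\delta_N$ on $\R$. Given $X$, the variables $\Theta_{\epsilon,T}(u)$ and $\Theta_\epsilon(u)$ are centered Gaussian with variances $v_T(u-\epsilon X)$ and $v(u-\epsilon X)$, and (ii) follows.
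\end{proof}

\subsection{Optimality of the rates}\label{sec33}

Our upper bounds are uniform in $\epsilon\ge0$, so we test them at $\epsilon=0$.

\begin{Theorem}[Lower bounds]\label{lower}
Let $g$ be as in Definition \ref{defg}, and let $N\ge N_0$.
\begin{itemize}
\item[(i)] Every Gaussian random element $G'$ of $\mathcal C_0(\R)$ satisfies $\W_1(Z_T,G')\ge c|T|^{-1/2}$.
\item[(ii)] Assume that $\rho\ge0$, and that either $\alpha>d+1$ or $\rho(x)\ge c\langle x\rangle^{-\alpha}$ for all $x$. Then $\W_1(Z_T,G)\ge c\delta_N$.
\end{itemize}
\end{Theorem}

Thus $\W_1(Z_T,G_T)$ and $\W_2(Z_T,G_T)$ are of exact order $|T|^{-1/2}$ for every field in Definition \ref{defg}. Part (ii) applies, for example, to $\rho(x)=e^{-\|x\|^2}$ and to $\rho(x)=\langle x\rangle^{-\alpha}$. The obstruction in (i) is a third cumulant, as in \citet{BBNP}. We detect it through a differential equation for the characteristic function, a device due to \citet{Tik}.

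\begin{proof}[Proof of Theorem \ref{lower}]
(i) We work with functions $\varphi$ that are the sum of a polynomial and an element of $\mathcal C_c^\infty(\R)$, and put $\|\varphi\|_*=\|\varphi'\|_{L^4(\phi)}+\|\varphi''\|_{L^4(\phi)}$. The Poincar\'e inequality gives $\Var F(\varphi)\le C\|\varphi\|_*^2$. Let
\[
A(\varphi_1,\varphi_2)=\langle-DL^{-1}F(\varphi_1),DF(\varphi_2)\rangle=\mu(a\otimes b),\qquad a=\int_0^\infty e^{-t}P_t\varphi_1'\,dt,\quad b=\varphi_2' .
\]
Its Malliavin derivative is $|T|^{-1}\int_TU(x)Dg(x)\,dx$, where
\[
U(x)=\int_T\rho(x-y)\big(a'(g(x))b(g(y))+a(g(y))b'(g(x))\big)\,dy .
\]
Since $P_t$ contracts $L^4(\phi)$, the inequalities of Poincar\'e, Young and H\"older give
\begin{equation}\label{varA}
\Var A(\varphi_1,\varphi_2)\le C|T|^{-2}\int_T\E U(x)^2\,dx\le C|T|^{-1}\|\varphi_1\|_*^2\|\varphi_2\|_*^2 .
\end{equation}
Hence the trilinear form $B_T(\varphi_0,\varphi_1,\varphi_2)=2|T|^{1/2}\Cov(F(\varphi_0),A(\varphi_1,\varphi_2))$ is bounded for $\|\cdot\|_*$, uniformly in $T$. Integration by parts shows that $B_T(\varphi,\varphi,\varphi)=|T|^{1/2}\E F(\varphi)^3$. For $\varphi(u)=u^2$ this equals
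\[
\frac8{|T|}\int_{T^3}\rho(x-y)\rho(y-z)\rho(z-x)\,dx\,dy\,dz\ \xrightarrow[N\to\infty]{}\ 8(2\pi)^{2d}\int S^3>0 .
\]
Approximating $u^2$ in $\|\cdot\|_*$ by smooth truncations, we find a fixed $\varphi\in\mathcal C_c^\infty(\R)$ such that $F=F(\varphi)$ satisfies $\E F^3\ge c|T|^{-1/2}$ for $N\ge N_0$. By \eqref{mu}, $\|DF\|\le C$. The Poincar\'e inequality for $F$ and $F^2$ then gives $\E F^4\le C$.

Put $\sigma^2=\E F^2=\E A(\varphi,\varphi)$, $\bar A=A(\varphi,\varphi)-\sigma^2$ and $y(\lambda)=\E\sin(\lambda F)$. Integration by parts gives $y'(\lambda)+\lambda\sigma^2y(\lambda)=-\lambda\E[\bar A\sin(\lambda F)]$. By \eqref{varA} and $|\sin x-x|\le x^2$, there is a fixed $\lambda_0>0$ such that
\[
\E[\bar A\sin(\lambda F)]\ge\tfrac\lambda2\E F^3-C\lambda^2|T|^{-1/2}\ge c\lambda|T|^{-1/2},\qquad0\le\lambda\le\lambda_0 .
\]
Solving the differential equation with $y(0)=0$ yields $|y(\lambda_0)|\ge c|T|^{-1/2}$.

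Take any coupling of $Z_T$ and $G'$. We have $F=\int\varphi'Z_T$, and $F'=\int\varphi'G'$ is Gaussian. Therefore $|\E\sin(\lambda_0F')|\le\lambda_0|\E F'|\le\lambda_0\E|F-F'|$. It follows that
\[
c|T|^{-1/2}\le|y(\lambda_0)|\le2\lambda_0\E|F-F'|\le C\,\E\|Z_T-G'\|_\infty .
\]

(ii) Say that the shortest side of $T$ is parallel to the first axis. Since $\rho\ge0$, we have $\sigma_{q,T}\le\sigma_q$ for all $q$, and so
\[
v(0)-v_T(0)\ge\frac{\sigma_1^2-\sigma_{1,T}^2}{2\pi}\ge c\int\rho(x)\min(1,|x_1|/N)\,dx\ge c\delta_N .
\]
Testing with the $1$-Lipschitz functional $z\mapsto|z(0)|$ gives $\W_1(G_T,G)\ge c\delta_N$. On the other hand, Theorem \ref{main} and part (i) give $\W_1(G_T,G)\le C|T|^{-1/2}+\W_1(Z_T,G)\le C\,\W_1(Z_T,G)$.
\end{proof}

\appendix

\section{Weighted regularity of the two-point occupation measure}\label{appA}

We keep the parameters \eqref{param} and the norm \eqref{norm}. The only earlier result used here is Lemma \ref{turan}.

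\begin{Proposition}\label{app}
The signed measure $\nu=(\phi\otimes\phi)^{-1/4}\bar\mu$ almost surely has a density in $\mathcal S^{s_1,s_2}$, and
\[
\E\|\nu\|_{s_1,s_2}^2\le C/|T| .
\]
\end{Proposition}

The second moment is an integral over four points $x,y,x',y'$, which we may assume distinct. We set
\[
b=x-x',\qquad b'=y-y',\qquad\ell=\tfrac12(x+x')-\tfrac12(y+y'),
\]
and write $\varsigma\in[0,1]$ for the sine of the angle between $b$ and $b'$. We also set
\[
\vartheta=\max([\ell],\varsigma),\qquad\lambda=\min\big(1,\ \|x-y\|+\|x'-y'\|,\ \|x-y'\|+\|x'-y\|\big),
\]
and, for $k\in\R^2$,
\[
Q(k)=\Var\big(k_1(g(x)-g(x'))+k_2(g(y)-g(y'))\big).
\]

\begin{Lemma}\label{Q}
\begin{itemize}
\item[(a)] One has $Q(k)\ge c\vartheta^2(k_1^2[b]^2+k_2^2[b']^2)$ and $\det Q\ge c\vartheta^2[b]^2[b']^2$.
\item[(b)] If $\|b\|>2$ and $\|b'\|>2$, then $Q(k)\ge c\lambda^2\|k\|^2$ and $\det Q\ge c\lambda^2$.
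\end{itemize}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{Q}]
We have $\det Q=Q(0,1)\min_{k_2}Q(1,k_2)$, and $Q(0,1)\ge c[b']^2$ by \eqref{gap}. So the bounds on $\det Q$ follow from those on $Q$. By symmetry between the two pairs, it suffices to prove the latter for the terms in $k_1$.

(a) The exponential sum of Lemma \ref{turan} is
\[
\Pi(\omega)=2i\,e^{i\omega\cdot(y+y')/2}\big(k_1e^{i\omega\cdot\ell}\sin(\omega\cdot b/2)+k_2\sin(\omega\cdot b'/2)\big),
\]
and $|\Pi(\omega)|^2\le CQ(k)$ in the unit ball. This ball contains a vector $\omega$ orthogonal to $b'$ with $\omega\cdot b=[b]\varsigma$. Hence $k_1^2[b]^2\varsigma^2\le CQ(k)$.

Taking the imaginary part of the bracket, we also have $|\Pi(\omega)|\ge2|k_1\sin(\omega\cdot\ell)\sin(\omega\cdot b/2)|$. Let $\omega$ be uniform in the unit ball. Its one-dimensional marginals have bounded densities on $[-1,1]$, so $\mathbb P(|\sin(\omega\cdot p)|<\tau[p])\le C\tau$ for all $p\in\R^d$ and $\tau>0$. Some $\omega$ therefore satisfies both $|\sin(\omega\cdot\ell)|\ge c[\ell]$ and $|\sin(\omega\cdot b/2)|\ge c[b]$. Hence $k_1^2[b]^2[\ell]^2\le CQ(k)$.

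(b) For $p\in\{x',y,y'\}$, choose $\omega_p$ with $\|\omega_p\|\le1/3$ and $\omega_p\cdot(x-p)=[x-p]/3$. The function $\prod_p\sin(\omega_p\cdot(\,\cdot-p))$ vanishes at $x',y,y'$. It is a combination of eight exponentials with frequencies in the unit ball and coefficients of modulus $1/8$. Lemma \ref{turan} thus gives
\[
|k_1|\,[x-x'][x-y][x-y']\le CQ(k)^{1/2}.
\]
Since $\|b\|,\|b'\|>2$, the product of the three brackets equals $\min(1,\operatorname{dist}(x,\{y,y'\}))$. The same bound holds with $x$ and $x'$ exchanged. If both $x$ and $x'$ are at distance less than $1$ from $\{y,y'\}$, their nearest points differ, so the two distances add up to at least $\lambda$. In all cases $|k_1|\lambda\le CQ(k)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{app}]
Since $\E e^{g(0)^2/4}<\infty$, the measure $\nu$ is almost surely finite. A tempered distribution is determined by its Hermite coefficients, so it suffices to bound the expectation of the series \eqref{norm}.

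\smallskip
\emph{Step 1: reduction to Gaussian integrals.} We use the transform of \citet{Bar}. For $\zeta=z+ik\in\mathbb C^2$, let
\[
\mathcal E_\zeta(u_1,u_2)=\exp\big(\zeta_1u_1+\zeta_2u_2-(u_1^2+u_2^2)/8\big).
\]
The $\psi_p$ are uniformly bounded, so the generating function of the Hermite polynomials gives
\[
\sum_{p,q}\nu(\psi_p\otimes\psi_q)\frac{\zeta_1^p\zeta_2^q}{\sqrt{p!\,q!}}=(2\pi)^{-1/4}e^{-(\zeta_1^2+\zeta_2^2)/2}\,\bar\mu(\mathcal E_\zeta).
\]
Integrate the squared modulus against $|\zeta_1|^{2s_1}|\zeta_2|^{2s_2}e^{-\|\zeta\|^2}dz\,dk$. The monomials are orthogonal for this weight, and $\Gamma(p+s_j+1)/p!\ge c(1+p)^{s_j}$. Hence
\[
\|\nu\|_{s_1,s_2}^2\le C\int_{\R^4}|\zeta_1|^{2s_1}|\zeta_2|^{2s_2}e^{-2\|z\|^2}|\bar\mu(\mathcal E_\zeta)|^2\,dz\,dk .
\]
Up to translation, the four points are parametrized linearly by $(b,b',\ell)$. Taking expectations and using stationarity, we get
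\begin{equation}\label{red}
\E\|\nu\|_{s_1,s_2}^2\le\frac C{|T|}\int_{\R^{3d}}|\rho(x-y)\rho(x'-y')|\,K\,db\,db'\,d\ell,
\end{equation}
where, the covariance being conjugate-linear in its second argument,
\[
K=\int_{\R^4}|\zeta_1|^{2s_1}|\zeta_2|^{2s_2}e^{-2\|z\|^2}\Big|\Cov\big(\mathcal E_\zeta(g(x),g(y)),\mathcal E_\zeta(g(x'),g(y'))\big)\Big|\,dz\,dk .
\]
It remains to prove that the integral in \eqref{red} is finite.

\smallskip
\emph{Step 2: the covariance.} Let $\Sigma_1$ be the covariance matrix of $(g(x),g(y),g(x'),g(y'))$. Let $\Sigma_0$ be obtained from it by setting the two off-diagonal $2\times2$ blocks to zero. For $\tau\in[0,1]$, put
\[
\Sigma_\tau=\tau\Sigma_1+(1-\tau)\Sigma_0,\qquad\tilde\Sigma_\tau=\Sigma_\tau(I+\Sigma_\tau/4)^{-1}.
\]
Write $\mathbf z=(z_1,z_2,z_1,z_2)$ and $\mathbf k=(k_1,k_2,-k_1,-k_2)$. Completing the square shows that $e^{-2\|z\|^2}$ times the covariance in $K$ equals $J(1)-J(0)$, where
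\[
J(\tau)=\det(I+\Sigma_\tau/4)^{-1/2}\exp\Big(\tfrac12(\mathbf z+i\mathbf k)^\top\tilde\Sigma_\tau(\mathbf z+i\mathbf k)-\|\mathbf z\|^2\Big).
\]
The eigenvalues of $\Sigma_\tau$ lie in $[0,4]$. Hence $\tilde\Sigma_\tau\ge\Sigma_\tau/2$ and $2I-\tilde\Sigma_\tau\ge(4I-\Sigma_\tau)/4$. Moreover $\Sigma_1\le2\Sigma_0$, so $\mathbf k^\top\Sigma_\tau\mathbf k\ge\frac12\mathbf k^\top\Sigma_1\mathbf k=\frac12Q(k)$.

Let $\Delta$ be the minimum of $1$ and the diameter of $\{x,y,x',y'\}$. We have
\begin{align*}
\mathbf z^\top(4I-\Sigma_\tau)\mathbf z&=\sum_{i<j}\big(\mathbf z_i^2+\mathbf z_j^2-2(\Sigma_\tau)_{ij}\mathbf z_i\mathbf z_j\big)\\
&\ge\sum_{i<j}\Big((|\mathbf z_i|-|\mathbf z_j|)^2+2\big(1-|(\Sigma_1)_{ij}|\big)|\mathbf z_i\mathbf z_j|\Big).
\end{align*}
By \eqref{gap}, this is at least $(|z_1|-|z_2|)^2+c\Delta^2\min(z_1^2,z_2^2)$, and hence at least $cR(z)$, where
\[
R(z)=(|z_1|-|z_2|)^2+\Delta^2\|z\|^2 .
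\]
Altogether, $|J(\tau)|\le e^{-c(R(z)+Q(k))}$ for all $\tau\in[0,1]$.

Let $r$ be the distance between the sets $\{x,y\}$ and $\{x',y'\}$. The entries of $\Sigma_1-\Sigma_0$ are $O(\langle r\rangle^{-\alpha})$, and $(I+\Sigma_\tau/4)^{-1}$ has norm at most one. Differentiating the formula for $J$ therefore gives $|J'(\tau)|\le C\langle r\rangle^{-\alpha}\langle\zeta\rangle^2|J(\tau)|$. We conclude that
\begin{equation}\label{K}
K\le C\int_{\R^4}|\zeta_1|^{2s_1}|\zeta_2|^{2s_2}\min\big(1,\langle r\rangle^{-\alpha}\langle\zeta\rangle^2\big)\,e^{-c(R(z)+Q(k))}\,dz\,dk .
\end{equation}
We shall use that, for each fixed $j\ge0$,
\begin{equation}\label{mass}
\int_{\R^4}(1+R+Q)^je^{-c(R+Q)}\,dz\,dk\le C_j\,\Delta^{-1}(\det Q)^{-1/2}.
\end{equation}

\emph{Step 3: the singularities.} Let $\gamma=1-2\eta$. We claim that $K\le C\langle r\rangle^{-\alpha\gamma}K_0$, where $K_0$ has uniformly bounded integrals over the unit cubes of $\R^{3d}$. Note that $1+2s_1+2s_2=d+2\eta$.

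\smallskip
\emph{Case 1: $\min(\|b\|,\|b'\|)\le2$.} Here $r\le2$, and we bound the minimum in \eqref{K} by $1$. Since $\Delta\ge\max([b],[b'],[\ell])$, Lemma \ref{Q}(a) gives
\[
|\zeta_1|^2\le\frac{C(R+Q)}{[b]^2\vartheta^2},\qquad|\zeta_2|^2\le\frac{C(R+Q)}{[b']^2\vartheta^2}.
\]
By \eqref{mass} and the bound on $\det Q$,
\[
K\le C\Delta^{-1}[b]^{-3/2}\,[b']^{-(d-\frac12+2\eta)}\,\vartheta^{-(d+2\eta)}.
\]
Now $\Delta\ge[b]^{1/4}[b']^{1/4}[\ell]^{1/2}$ and $\vartheta^{d+2\eta}\ge\varsigma^{3/4}[\ell]^{d+2\eta-3/4}$. So we may take
\[
K_0=[b]^{-7/4}\,\big([b'][\ell]\big)^{-(d-\frac14+2\eta)}\,\varsigma^{-3/4}.
\]
The exponents $7/4$ and $d-\frac14+2\eta$ are smaller than $d$. Also, $\varsigma^{-3/4}$ is integrable over the direction of either $b$ or $b'$, because $d\ge2$. Integrate first, in polar coordinates, over whichever of $b,b'$ has norm at most $2$, and then over the other two variables. The result is bounded uniformly over unit cubes.

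\smallskip
\emph{Case 2: $\|b\|>2$ and $\|b'\|>2$.} Here $\Delta=1$, and Lemma \ref{Q}(b) gives $\langle\zeta\rangle^2\le C\lambda^{-2}(1+R+Q)$. We bound the minimum in \eqref{K} by $(\langle r\rangle^{-\alpha}\langle\zeta\rangle^2)^\gamma$. By \eqref{mass} we may take
\[
K_0=\lambda^{-(1+2s_1+2s_2+2\gamma)}=\lambda^{-(d+2-2\eta)}.
\]
The quantity $\lambda$ is comparable to the distance, capped at $1$, to the union of the subspaces $\{\ell=0,\,b=b'\}$ and $\{\ell=0,\,b=-b'\}$. Both have codimension $2d$, and $d+2-2\eta<2d$. The claim is proved.

\smallskip
\emph{Step 4: summation.} The integrand in \eqref{red} is at most $CWK_0$, where
\[
W=\langle x-y\rangle^{-\alpha}\langle x'-y'\rangle^{-\alpha}\sum_{p\in\{x,y\}}\ \sum_{p'\in\{x',y'\}}\langle p-p'\rangle^{-\alpha\gamma}.
\]
In each of the four terms, the three differences form linear coordinates on $\R^{3d}$. Since $\alpha\gamma>d$, the function $W$ is integrable. It varies by a bounded factor on each unit cube, so its suprema over the cubes of the integer lattice are summable. By Step 3 we obtain $\int WK_0<\infty$, which completes the proof.
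\end{proof}

\end{document}
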